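# Lower Bounds for Reciprocal Maximum Likelihood Degrees of Models Spanned by Rank-One Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the product formula for the reciprocal maximum likelihood degree of a Brownian motion tree model is a lower bound for all models spanned by real rank-one matrices that have an ear decomposition with the same ear sizes, and we characterize equality. Among connected rank-one models with $n$ variables and $m\le 2n-1$ parameters, a tree has the least degree when the loadings are unimodular, and is within a factor of four of the least degree for arbitrary real loadings.

## 1. Introduction

Let $M=(v_i)_{i\in E}$ be a finite list of nonzero vectors spanning $\mathbb R^n$. We call $M$ a *configuration* and the $v_i$ its *loadings*. A sum of independent Gaussian effects with these loadings has its covariance matrix in
$$\mathcal L_M=\operatorname{span}\{v_iv_i^\top : i\in E\}\subseteq\mathbb S^n .$$
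We call $M$

- *reduced* if the matrices $v_iv_i^\top$ are linearly independent;
- *connected* if its matroid is connected, so that no change of basis makes $\mathcal L_M$ block diagonal;
- *unimodular* if the loadings form a totally unimodular matrix after a change of basis and a rescaling of each $v_i$.

The Brownian motion model on a rooted tree $T$ has one loading for each non-root vertex, namely the indicator vector of the leaves below it. This configuration is reduced, connected and unimodular. Circular split systems, sums $\mathcal L_T+\mathcal L_{T'}$ of two tree models, and spaces of reduced graph Laplacians are also unimodular [14].

**Definition 1.1.** The *reciprocal ML-degree* $\operatorname{rmld}(M)$ is the number of invertible complex critical points of $\log\det\Sigma-\operatorname{trace}(S^{-1}\Sigma)$ on $\mathcal L_M\otimes\mathbb C$, for generic symmetric $S$.

**Remark 1.2.** This is the convention of [3, 15]. If $\mathcal L_M$ is read as a space of concentration matrices, the same number is the ordinary ML-degree. For graph Laplacians it is the ML-degree of the Hüsler–Reiss graphical model [1, 4].

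Boege, Coons, Eur, Maraj and Röttger [3] proved that a tree model has reciprocal ML-degree $\prod_a(2^{d_a}-d_a-1)$, where the $d_a$ are the out-degrees of the internal vertices. We ask whether a model of the same size that does not come from a tree can have smaller degree.

The vertices of a tree generalize as follows. A set $P$ of loadings is an *ear* on a subspace $U$ if, modulo $U$, it satisfies exactly one linear relation up to scaling, and this relation reads
$$\sum_{i\in P}\lambda_iv_i=w\in U,\qquad\text{with all }\lambda_i\neq0\text{ and }w\ne0 .$$
An *ear decomposition* is a partition $E=P_0\cup\dots\cup P_c$ in which $|P_0|=1$ and each later $P_j$ is an ear on the span of $E_{j-1}=P_0\cup\dots\cup P_{j-1}$. We write $w_j$ for the vector $w$ of the ear $P_j$. In a tree, the children of each internal vertex form an ear.

**Theorem 1.3.** *Let $M$ be a reduced real configuration with an ear decomposition whose ears have sizes $d_1,\dots,d_c\ge2$. Then*
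$$\operatorname{rmld}(M)\ \ge\ \prod_{j=1}^c\,(2^{d_j}-d_j-1).$$
*Equality holds if and only if $w_jw_j^\top\in\operatorname{span}\{v_iv_i^\top: i\in E_{j-1}\}$ for every $j$.*

Our second result involves only the numbers of variables and parameters.

**Theorem 1.4.** *Let $M$ be a connected configuration in $\mathbb R^n$, with $n\geq 2$ and $\dim\mathcal L_M=2n-1-k$, where $k\ge0$.*

*(a) One has $\operatorname{rmld}(M)\ge2^k$.*

*(b) If $M$ is unimodular, then $\operatorname{rmld}(M)\ge 2^{k+2}-k-3$.*

*For every possible value $0\le k\le n-2$, a Brownian motion tree model attains the bound in (b).*

For example, the tree with two internal vertices of out-degree three has degree $16$, and no reduced model with two ears of size three does better. It has five variables and seven parameters. The least degree of a connected unimodular model of that size is $11$.

We do not know whether (b) holds for all real loadings. By (a), it cannot fail by more than a factor of four. The rank-one hypothesis is necessary for both parts (Example 4.7).

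Earlier work concerns exact degrees of special families and the degree-one property. Degree one was proved for binary trees in [15]. Cox, Misra and Semnani [4] treat Laplacians of chordal graphs and of cycles, and Améndola, Coons, Grosdos and Röttger [1] treat $K_{2,s}$. For Gaussian graphical models, degree one is characterized in [2], and graphs one edge away from chordal are treated in [12]. We know of no previous bound in terms of ear sizes or parameter counts.

Section 2 proves a deletion–contraction inequality for polar degrees. Section 3 applies it to ears and proves Theorem 1.3. Section 4 proves a stronger form of Theorem 1.4, in which $k$ is replaced by a number of degrees of freedom from planar rigidity theory.

## 2. Polar Degrees

We use matroid terminology as in [13]. For $X\subseteq E$, let $V_X$ be its span and $r(X)=\dim V_X$. The restriction $M|X$ is a configuration in $V_X$. The contraction $M/X$ consists of the images of the other loadings in $\mathbb R^n/V_X$, and may contain zero vectors. In rank zero we set $\operatorname{rmld}=1$. Put
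$$\Sigma(x)=\sum_{i\in E} x_iv_iv_i^\top,\qquad F_M=\det\Sigma(x)=\sum_{B\text{ a basis}}\det(v_B)^2\prod_{i\in B}x_i .$$

Let $P$ be a nonzero homogeneous polynomial on $\mathbb C^N$. Its *polar degree* $\operatorname{pol}(P)$ is the number of critical points of $\log P-h$ for a generic linear form $h$. This is the degree of the gradient map of $P$, and it is zero for constants. We use four elementary facts.

- **(P1)** For generic $h$, the critical points are nondegenerate and avoid any prescribed proper subvariety. For arbitrary $h$, there are at most $\operatorname{pol}(P)$ nondegenerate critical points, since these persist under perturbation.
- **(P2)** Polar degrees multiply for polynomials in disjoint sets of variables. Likewise, rmld multiplies over connected components.
- **(P3)** If $M$ is reduced, then $\operatorname{rmld}(M)=\operatorname{pol}(F_M)$. One always has $\operatorname{rmld}(M)\ge1$, because $\log\det$ has a definite Hessian at positive definite matrices.
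- **(P4)** If $M$ is connected, then $F_M$ is irreducible [5]. Indeed, factors of a multiaffine polynomial involve disjoint variables, so a factorization would separate the matroid.

We need the following topological description of polar degrees.

**Proposition 2.1** ([6, Theorem 1], [7, Lemma 2.5 and Theorem 4.2]). *Let $P,Q$ be nonconstant homogeneous polynomials on $\mathbb C^N$, and let $H=\{h=1\}$ for generic $h$.*

*(a) One has $\operatorname{pol}(P)=(-1)^{N-1}\chi(H\setminus V(P))=\operatorname{rank}\widetilde H_{N-2}(H\cap V(P))$.*

*(b) If $Z=V(P)\setminus V(Q)$ is smooth, then $\log Q-h$ has exactly $(-1)^{N-2}\chi(H\cap Z)$ critical points on $Z$, all nondegenerate.*

By (a) and the additivity of $\chi$, we have, with no smoothness assumption,
$$(-1)^{N-2}\chi\big(H\cap(V(P)\setminus V(Q))\big)=\operatorname{pol}(PQ)-\operatorname{pol}(Q).\tag{1}$$

The main result of this section is the following inequality.

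**Theorem 2.2.** *Let $M$ have rank at least two, and let $e$ be neither a loop nor a coloop. Write $F_M=x_eF_1+F_0$, and regard $F_0,F_1$ as polynomials in the $x_i$ with $i\ne e$. Then*
$$\operatorname{pol}(F_M)\ \ge\ \operatorname{pol}(F_1)+\operatorname{pol}(F_0F_1)-\operatorname{pol}(F_0).\tag{2}$$
*If $M/e$ is reduced, then $\operatorname{rmld}(M)\ge2\operatorname{rmld}(M/e)$.*

We first prove a lemma. The difference between its two sides is expressed as an Euler characteristic in [9, Corollary 4.3]; we need its sign.

**Lemma 2.3.** *If $P$ and $Q$ are coprime homogeneous polynomials, then $\operatorname{pol}(PQ)\ge\operatorname{pol}(P)+\operatorname{pol}(Q)$.*

*Proof.* We may assume both are nonconstant. The affine variety $H\cap V(P)\cap V(Q)$ has dimension at most $N-3$, so its homology vanishes in degree $N-2$ [10]. By the Mayer–Vietoris sequence,
$$\widetilde H_{N-2}(H\cap V(P))\oplus\widetilde H_{N-2}(H\cap V(Q))\longrightarrow\widetilde H_{N-2}(H\cap V(PQ))$$
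is injective. Now apply Proposition 2.1(a). ∎

*Proof of Theorem 2.2.* Let $h$ be a generic linear form in the variables other than $x_e$, and set
$$\ell_\varepsilon=\log F_M-\varepsilon x_e-h .$$
We find two families of nondegenerate critical points for small $\varepsilon\neq0$.

Where $F_1\ne0$, use the coordinate $\tau=x_e+F_0/F_1$. Then
$$\ell_\varepsilon=(\log\tau-\varepsilon\tau)+(\log F_1-h+\varepsilon F_0/F_1).$$
Each of the $\operatorname{pol}(F_1)$ critical points of $\log F_1-h$ deforms to a nondegenerate critical point of $\ell_\varepsilon$ with $\tau=1/\varepsilon$. In this family $x_e\to\infty$ as $\varepsilon\to0$.

For the second family, let $Z=V(F_1)\setminus V(F_0)$. Where $F_0\neq0$, let $K$ be the inverse of $\sum_{i\ne e}x_iv_iv_i^\top$, so that $F_1=F_0\,v_e^\top Kv_e$. On $Z$ this gives
$$\partial_iF_1=-F_0\,(v_i^\top Kv_e)^2 .$$
These derivatives cannot all vanish, since the $v_i$ with $i\neq e$ span. Hence $Z$ is smooth, and near each of its points there are local coordinates $(s,y)$ with $s=F_1$.

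Consider $\ell_0=\log(x_es+F_0)-h$. Its $x_e$-derivative vanishes exactly when $s=0$. The $s$-equation then determines $x_e$, and the $y$-equations say that $y$ is critical for $(\log F_0-h)|_Z$. At such a point, the $x_e$-row of the Hessian has a single nonzero entry, $1/F_0$, in column $s$. The Hessian determinant is therefore $-F_0^{-2}$ times that of the restricted function.

By Proposition 2.1(b) and (1), the function $\ell_0$ has $\operatorname{pol}(F_0F_1)-\operatorname{pol}(F_0)$ nondegenerate critical points. They persist and stay bounded for small $\varepsilon$, so they are distinct from the first family. This proves (2).

Suppose that $M/e$ is reduced. Then so is $M$, and the component of $e$ has rank at least two. By (P2) we may assume that $M$ is connected, so that $F_0$ and $F_1$ are coprime by (P4). Since $F_1$ is a scalar multiple of $F_{M/e}$, the last claim follows from (2) and Lemma 2.3. ∎

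## 3. Ears, Gluing and Restriction

We now estimate the effect of attaching one ear. Write $M_0+w$ for the configuration $M_0$ with one further loading $w$.

**Proposition 3.1.** *Let $M$ be reduced and connected. Let $P\subset E$ be an ear of size $d\ge2$ on $V_{E\setminus P}$, with vector $w$, and put $M_0=M|(E\setminus P)$. Then*
$$\operatorname{rmld}(M)\ \ge\ (2^d-d-1)\operatorname{rmld}(M_0)+2^{d-1}\operatorname{pol}(F_{M_0+w}).$$

*Proof.* Write $F_{M_0+w}=f+x_1f'$, where $f=F_{M_0}$ and $x_1$ is the variable of $w$. Let $e_j$ denote the elementary symmetric polynomials, and put
$$G_j=e_{j-1}(x_1,\dots,x_j)\,f+x_1\cdots x_j\,f' .$$
Rescale the loadings in $P$ so that their sum is $w$. A basis of $M$ either omits one element of $P$ or contains all of $P$. It follows that $F_M$ is a scalar multiple of $G_d$; this is the handle formula of [5]. In particular, $f$ and $f'$ are coprime by (P4).

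For $2\le j\le d$, the polynomial $G_j$ belongs to $M_0$ with an ear of size $j$. Apply (2) to it with the variable $x_j$. Here $F_1=G_{j-1}$ and $F_0=x_1\cdots x_{j-1}f$, so $\operatorname{pol}(F_0)=\operatorname{pol}(f)$. The set $V(F_0)\setminus V(F_1)$ is the disjoint union of
$$D_i=\Big\{x_i=0,\ f\prod_{l<j,\,l\ne i}x_l\ne0\Big\}\quad(1\le i<j)\qquad\text{and}\qquad D=\{f=0,\ x_1\cdots x_{j-1}f'\neq0\}.$$

We compute its signed Euler characteristic as in (1). Each $D_i$ contributes $\operatorname{pol}(f)$, by Proposition 2.1(a) and (P2). The set $D$ contributes $\operatorname{pol}(ff')-\operatorname{pol}(f')$, which is at least $\operatorname{pol}(f)$ by Lemma 2.3. Thus $\operatorname{pol}(F_0F_1)\ge\operatorname{pol}(F_1)+j\operatorname{pol}(f)$, and (2) becomes
$$\operatorname{pol}(G_j)\ \ge\ 2\operatorname{pol}(G_{j-1})+(j-1)\operatorname{pol}(f).$$
Iterating from $G_1=F_{M_0+w}$ gives the claim. ∎

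**Example 3.2.** The graph $K_{2,s}$ arises from $K_{2,s-1}$ by attaching an ear of size two, and $M_0+w$ is reduced. So the degree of the Laplacian model grows by at least $2$ at each step. Starting from the four-cycle, we obtain the lower bound $2s$. This is the exact value found in [1].

The next lemma is the usual Schur complement argument for clique sums. For trees, it is obtained in [3] from toric fiber products.

**Lemma 3.3.** *Suppose $E=E_1\cup E_2$, with $E_1\cap E_2=\{e\}$ and $V_{E_1}\cap V_{E_2}=\mathbb Rv_e$. Then $\operatorname{rmld}(M)=\operatorname{rmld}(M|E_1)\operatorname{rmld}(M|E_2)$.*

*Proof.* In a suitable basis beginning with $v_e$, the matrices in $\mathcal L_M$ are
$$\begin{pmatrix}t&b_1^\top&b_2^\top\\ b_1&A_1&0\\ b_2&0&A_2\end{pmatrix},$$
where $t$, $(b_1,A_1)$ and $(b_2,A_2)$ vary independently. By (P1) we may assume the $A_j$ are invertible. Put $\tau=t-\sum_jb_j^\top A_j^{-1}b_j$. For a generic linear form $ut+h_1+h_2$, the objective function is
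$$(\log\tau-u\tau)+\sum_{j=1,2}\big(\log\det A_j-u\,b_j^\top A_j^{-1}b_j-h_j(b_j,A_j)\big).$$
The first summand has one critical point. The same substitution for $M|E_j$ shows that the $j$-th term of the sum has $\operatorname{rmld}(M|E_j)$ critical points. ∎

*Proof of Theorem 1.3.* Each $M_j=M|E_j$ is reduced and connected. Proposition 3.1 gives
$$\operatorname{rmld}(M_j)\ge(2^{d_j}-d_j-1)\operatorname{rmld}(M_{j-1}),$$
and the bound follows. If $w_jw_j^\top\notin\mathcal L_{M_{j-1}}$, then $M_{j-1}+w_j$ is reduced, and this step is strict by (P3).

Otherwise, adding the loading $w_j$ changes neither $\mathcal L_{M_{j-1}}$ nor $\mathcal L_{M_j}$. The circuit $P_j\cup\{w_j\}$ defines the star tree model in $d_j$ variables, up to a change of basis. Its degree is $2^{d_j}-d_j-1$ by [3], so Lemma 3.3 shows that the step is an equality. ∎

We need one more degeneration, in the spirit of the monotonicity of ML-degrees of graphical models [2]. Call $X\subseteq E$ *saturated* if every matrix of $\mathcal L_M$ with image in $V_X$ belongs to $\mathcal L_{M|X}$. Single elements are saturated.

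**Lemma 3.4.** *If $X$ is saturated, then $\operatorname{rmld}(M)\ge\operatorname{rmld}(M|X)\operatorname{rmld}(M/X)$.*

*Proof.* Write $\Sigma=\begin{pmatrix}C&B^\top\\B&A\end{pmatrix}$, with $C$ the block belonging to $V_X$. Choose a real splitting
$$\mathcal L_M=\mathcal L_{M|X}\oplus\mathcal N\oplus\mathcal L'$$
in which the first two summands form the kernel of $\Sigma\mapsto A$. Then $\mathcal L'\cong\mathcal L_{M/X}$. By saturation, $\Sigma\mapsto B$ is injective on $\mathcal N$.

Take the linear form $\varepsilon h_1(C)+h_2(A)$, with $h_1,h_2$ generic. Write $\Sigma=\varepsilon^{-1}Z+Y+W$ according to the splitting. Up to a constant, the objective function is
$$(\log\det Z-h_1(Z))+(\log\det A-h_2(A))+\varepsilon\Psi(Z,Y,W)+O(\varepsilon^2).$$
Here $\Psi$ has degree at most two in $Y$, with quadratic part
$$-\operatorname{trace}\big(Z^{-1}B(Y)^\top A^{-1}B(Y)\big).$$
This quadratic form is definite when $Z$ and $A$ are positive definite. By (P1), it is therefore nondegenerate at every pair $(Z,A)$ of critical points of the first two summands.

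Divide the $Y$-equations by $\varepsilon$. At $\varepsilon=0$, each such pair extends uniquely to a solution, and the Jacobian there is block triangular and invertible. These solutions deform to distinct nondegenerate critical points for small $\varepsilon\ne0$. ∎

## 4. Reciprocal ML-degree of sparse models

Let $M$ have rank $n$ and no loops. Assign to a partition of $E$ into nonempty sets $X_j$ the *cost* $\sum_j(2r(X_j)-1)$, and define
$$\operatorname{flex}(M)=2n-1-(\text{the least cost of a partition}).$$
For a connected graph, this is the number of internal degrees of freedom of a generic framework in the plane, by a theorem of Lovász and Yemini [11]. Put $g(k)=2^{k+2}-k-3$.

**Theorem 4.1.** *Let $M$ be a connected real configuration with $\operatorname{flex}(M)=k$. Then $\operatorname{rmld}(M)\ge2^k$. If $M$ is unimodular, then $\operatorname{rmld}(M)\ge g(k)$.*

The function $g$ is increasing, with $g(0)=1$ and $g(a)\ge2^{a+1}$ for $a\ge1$. In particular, $g(a)g(b)\ge g(a+b)$.

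For nonempty $X\subseteq E$, let
$$\kappa(X)=2r(X)-1-|X| .$$
The function $\kappa$ is submodular on intersecting pairs, and $\kappa+1$ is additive over connected components. For disjoint nonempty sets $X$ and $Y$,
$$\kappa_{M/X}(Y)=\kappa(X\cup Y)-\kappa(X)-1.\tag{3}$$

Call $M$ *sparse* if $\kappa\ge0$ everywhere. In that case $\operatorname{flex}(M)=\kappa(E)$. Call $M$ *strictly sparse* if moreover $\kappa(X)\ge1$ whenever $|X|\ge2$. Then every $M/e$ is sparse, by (3). Finally, call a nonempty set $X$ *lean* if $\kappa(X')\ge\kappa(X)$ for all $X'\supseteq X$. Lean sets are flats.

The proof of Theorem 4.1 uses four lemmas.

**Lemma 4.2.** *A sparse configuration is reduced, and its lean sets are saturated. In a strictly sparse configuration, every nonempty flat $X$ with $\kappa(X)\le2$ is saturated.*

*Proof.* Suppose $\Sigma(x)$ has image in $V_X$, where the support $Y$ of $x$ is nonempty and disjoint from $X$. We derive a contradiction in each case.

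Let $\rho=r(X\cup Y)-r(X)$. The vectors $(v_i^\top z)_{i\in Y}$, for $z\in\mathbb R^n$, form a space of dimension $r(Y)$. Those with $z\perp V_X$ form a space of dimension $\rho$. These spaces are orthogonal for the nondegenerate form $\sum_{i\in Y}x_ia_ib_i$. Hence
$$|Y|\ge r(Y)+\rho .$$

For $X=\emptyset$ this contradicts $\kappa(Y)\ge0$, so $M$ is reduced. For $X\neq\emptyset$, it combines with $\kappa(Y)\ge0$ to give $r(Y)\ge\rho+1$, and so
$$|Y|\ge2\rho+1.\tag{4}$$
Thus $\kappa(X\cup Y)<\kappa(X)$, and $X$ is not lean.

In the last case, $\rho\ge1$ because $X$ is a flat. So $|Y|\ge2$ and $\kappa(Y)\ge1$. The same computation gives $|Y|\ge2\rho+2$, whence $\kappa(X\cup Y)\le0$. This contradicts strict sparsity. ∎

**Lemma 4.3.** *Let $M$ be reduced and connected, of rank $n\ge2$. Then one of the following holds.*

*(a) $M$ is glued as in Lemma 3.3 from connected restrictions $M_1,M_2$ of smaller rank, and $\operatorname{flex}(M)\le\operatorname{flex}(M_1)+\operatorname{flex}(M_2)$.*

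*(b) Some $M/e$ is connected and has $\operatorname{flex}(M/e)\ge\operatorname{flex}(M)$.*

*(c) $M$ is strictly sparse, and every $M/e$ is connected.*

*Proof.* The matroid is simple, so no $M/e$ has loops. Suppose some $M/e$ is disconnected. Adding $e$ to the two sides of a separation gives $E_1,E_2$ as in Lemma 3.3. Their ranks are less than $n$ and sum to $n+1$. Both restrictions are connected, since a separator avoiding $e$ would also separate $M$.

Take a partition of $E$ of least cost. Distinct parts have spans that meet trivially, as otherwise merging them would lower the cost. So only the part containing $e$ has $v_e$ in its span. Intersect all parts with $E_1$ and with $E_2$. This raises the total cost of that part by one, and does not raise the total cost of any other part. This gives (a).

Now suppose every $M/e$ is connected and $M$ is not strictly sparse. A set $X$ with $|X|\ge2$ and $\kappa(X)\le0$ costs no more than its singletons. So some partition of least cost has a part of rank at least two. Contracting an element of this part lowers $2n-1$ by two and the cost by at least two. This gives (b). ∎

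Unimodularity passes to restrictions and contractions, and a unimodular configuration has a binary matroid. It enters our argument only through the next two lemmas. The first is known [8]; we include a short proof.

**Lemma 4.4.** *A unimodular configuration with a simple matroid is reduced.*

*Proof.* Take the loadings totally unimodular, and suppose $\Sigma(x)=0$. Each cocircuit $D$ is the support of a vector $(v_i^\top z)_i$ with entries $0,\pm1$. So $\sum_{i\in D}x_i=z^\top\Sigma(x)z=0$.

For $z\in\mathbb F_2^n$, the set of $i$ with $v_i^\top z$ odd is a disjoint union of cocircuits. Thus $\sum_ix_i\big(1-(-1)^{v_i^\top z}\big)=0$ for all such $z$. The characters $(-1)^{v_i^\top z}$ are distinct and nontrivial, so $x=0$. ∎

Recall that a *series pair* is a cocircuit of size two.

**Lemma 4.5.** *Let $M$ be connected, unimodular and strictly sparse, with $\kappa(E)=1$ and no series pair. Then $\operatorname{rmld}(M)\ge8$.*

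*Proof.* All circuits have at least four elements. If all have at least six, contract three elements of one circuit in turn. Each contraction is simple, hence reduced. Three applications of Theorem 2.2 give the bound.

Next suppose there is a circuit $C$ of size five. It is a flat, since in a binary matroid a further element in its span would lie in a circuit of size at most three. As $\kappa(C)=2$, Lemmas 4.2 and 3.4 give $\operatorname{rmld}(M)\ge\operatorname{rmld}(M|C)=11$.

Finally, suppose there is a circuit $C$ of size four. By strict sparsity, $M/C$ has no loops, and its parallel classes have size at most two. It has rank $n-3$ and $2(n-3)$ elements. If every class had size two, the classes would have independent directions, and each would be a series pair of $M$. So some element $e$ is alone in its class.

Then $C$ is a circuit and a flat of the sparse configuration $N=M/e$. It suffices to show that $C$ is saturated in $N$, for then
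$$\operatorname{rmld}(M)\ge2\operatorname{rmld}(N)\ge2\operatorname{rmld}(N|C)=8 .$$

If $C$ is not saturated in $N$, take $x,Y,\rho$ as in the proof of Lemma 4.2. Inequality (4) and $\kappa_N(C\cup Y)\ge0$ force $|Y|=2\rho+1$. The image of $\Sigma(x)$ in $\mathcal L_{N/C}$ is zero. By Lemma 4.4, every parallel class of $Y$ in $N/C$ therefore has at least two elements. So there are exactly $\rho$ classes, their directions are independent, and one class $Q$ has size three.

Choose $z$ orthogonal to $V_C$ and to the other classes, but not to $Q$. The equation $\Sigma(x)z=0$ shows that $Q$ is dependent, so $Q$ is a circuit of $N$. It is also a cocircuit of $N|(C\cup Q)$. This is impossible, because a circuit and a cocircuit of a binary matroid meet in an even number of elements. ∎

*Proof of Theorem 4.1.* We use induction on the rank $n$. In rank one we have $k=0$. In general we may assume that $M$ is reduced. Indeed, discarding redundant loadings preserves $\mathcal L_M$, and hence connectivity, and does not decrease flex.

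For the bound $2^k$, apply Lemma 4.3. Its three cases follow by induction from Lemma 3.3, Lemma 3.4 and Theorem 2.2, respectively. In case (c), the contraction $M/e$ is sparse, hence reduced, and has flex $k-1$.

Now let $M$ be unimodular. We prove the bound $g(k)$ together with the following claim.

> $(*)$ Suppose $M$ is also strictly sparse, has rank at least two, and is not a circuit. If $k\ge2$, or if $M$ has no series pair, then $\operatorname{rmld}(M)\ge2^{k+2}$.

Cases (a) and (b) of Lemma 4.3 give the bound $g(k)$ as before. A circuit has $k=n-2$ and degree $g(k)$ by [3]. So let $M$ be strictly sparse and not a circuit, with $k=\kappa(E)\geq1$.

*Case 1: $M$ has a series pair.* Let $P$ be a series class of size $d\ge2$. It is an ear on the span of $M_0=M|(E\setminus P)$. The configuration $M_0$ has no coloops, so each of its components has $\kappa\ge1$. Since $\kappa(E\setminus P)=k-d+2$, induction on these components gives
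$$\operatorname{rmld}(M_0)\ge2^{k-d+3}.$$
If $d\ge3$, then $2^d-d-1\ge2^{d-1}$, and Proposition 3.1 gives $\operatorname{rmld}(M)\ge2^{k+2}$.

If $d=2$, then $M_0+w\cong M/e$ for $e\in P$. This series contraction is connected and sparse, with flex $k-1$. Proposition 3.1 gives
$$\operatorname{rmld}(M)\ge2^{k+1}+2g(k-1)=2^{k+2}+(2^{k+1}-2k-4).$$
This is at least $2^{k+2}$ for $k\ge2$, and equals $6>g(1)$ for $k=1$.

*Case 2: $M$ has no series pair.* We show that $\operatorname{rmld}(M)\ge2^{k+2}$. By Lemma 4.5 we may assume $k\ge2$. Contractions of $M$ have no coloops and no series pairs. Applying $(*)$ to components, we get
$$\operatorname{rmld}(N)\ge2^{\kappa(N)+2}\tag{5}$$
for every nonempty, strictly sparse, proper contraction $N$. Here $\kappa(N)$ is the value on the ground set of $N$.

Call $X$ a *1-set* if $|X|\ge3$ and $\kappa(X)=1$. Such a set is lean and connected, has even size, and is a proper flat. By induction, $\operatorname{rmld}(M|X)\ge4$.

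If some $e$ lies in no 1-set, then $M/e$ is strictly sparse by (3). In that case (5) and Theorem 2.2 finish the proof. So assume that the 1-sets cover $E$.

Suppose $k=2$. Then $|E|$ is odd, so two distinct maximal 1-sets $X_1,X_2$ intersect. By maximality, every superset of $X_1\cup X_2$ has $\kappa\ge2$. Submodularity now forces $\kappa(X_1\cup X_2)=2$ and $\kappa(X_1\cap X_2)=0$. Thus $X_1$ and $X_2$ share a single element, and their spans meet only in its line. Their union is lean, and it has degree at least $16$ by Lemma 3.3. Lemmas 4.2 and 3.4 give $\operatorname{rmld}(M)\ge16$.

Suppose $k\ge3$, and let $X_0$ be a maximal 1-set. If $M/X_0$ is strictly sparse, then Lemma 3.4 and (5) give $\operatorname{rmld}(M)\ge4\cdot2^k$. Otherwise, by (3) and maximality, there is a set $X_1\supset X_0$ with $\kappa(X_1)=2$ and $|X_1\setminus X_0|\ge2$.

Maximality of $X_0$ shows that $X_1$ is lean, so it is a proper flat. If $X_1$ were disconnected, additivity of $\kappa+1$ would make its components $X_0$ and a single element. So $X_1$ is connected. It is not a circuit, since it properly contains the dependent set $X_0$. By $(*)$, we have $\operatorname{rmld}(M|X_1)\ge16$.

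We may therefore choose $X\supseteq X_1$ maximal among connected lean sets with
$$\operatorname{rmld}(M|X)\ge2^{\kappa(X)+2}.$$
It remains to show that $X=E$. Suppose not.

A set $X'\supsetneq X$ with $\kappa(X')=\kappa(X)$ would be lean. It would also be connected, as otherwise its component containing $X$ would have smaller $\kappa$. By Lemma 3.4 it would then contradict the choice of $X$. So no such set exists, and $M/X$ is sparse by (3).

Let $R$ be a component of $M/X$, and put $X'=X\cup R$ and $a=\kappa_{M/X}(R)$. Then $\kappa(X')=\kappa(X)+a+1$. The set $X'$ is lean, because the other components of $M/X$ are sparse. It is connected, because a separator of $M|X'$ avoiding $X$ would equal $R$ and would then separate $M$.

If $a\ge1$, then Lemma 3.4 and induction give
$$\operatorname{rmld}(M|X')\ge g(a)\operatorname{rmld}(M|X)\ge2^{a+1}\operatorname{rmld}(M|X).$$

If $a=0$, pick $e\in R$ and let $N=(M|X')/e$. Then $N$ is sparse and $N|X\cong M|X$. The set $X$ is lean in $N$, since for $Y\subseteq R\setminus e$ we have
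$$\kappa_N(X\cup Y)=\kappa(X\cup Y\cup e)-1\ge\kappa(X).$$
Theorem 2.2 and Lemma 3.4 give $\operatorname{rmld}(M|X')\ge2\operatorname{rmld}(N)\ge2\operatorname{rmld}(M|X)$.

For either value of $a$, the set $X'$ contradicts the maximality of $X$. ∎

**Corollary 4.6.** *Let $G$ be a 2-connected simple graph whose generic planar frameworks have $k$ internal degrees of freedom. Then the Hüsler–Reiss model of $G$ has ML-degree at least $2^{k+2}-k-3$. The cycle of length $k+3$ attains this bound.*

*Proof.* The signed incidence vectors of $G$ form a connected unimodular configuration with flex $k$. The cycle gives a circuit. ∎

**Example 4.7.** Both bounds fail without rank-one generators. For $n\ge3$, the matrices
$$\begin{pmatrix}a&b^\top\\ b&cI_{n-1}\end{pmatrix}$$
form a space of dimension $n+1$ that no change of basis makes block diagonal. With $\tau=a-b^\top b/c$, the objective function is
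$$\log\tau+(n-1)\log c-u\,(\tau+b^\top b/c)-h^\top b-u'c .$$
The critical equations give $\tau=1/u$ and $b=-ch/(2u)$, and then a linear equation for $c$. So the reciprocal ML-degree is one, whereas the star tree model of the same dimension has degree $2^n-n-1$.

We conclude by deducing the second main theorem.

*Proof of Theorem 1.4.* Discard redundant loadings, so that $|E|=2n-1-k$. Connectivity gives $|E|\ge n+1$, that is, $k\le n-2$. The partition into singletons shows that $\operatorname{flex}(M)\ge k$. So (a) and (b) follow from Theorem 4.1.

For sharpness, take a tree with $n$ non-root leaves in which one internal vertex has out-degree $k+2$ and all others have out-degree two. It has $n-1-k$ internal vertices, and hence $2n-1-k$ parameters. By the formula of [3], its reciprocal ML-degree is $2^{k+2}-k-3$. ∎

## References

1. C. Améndola, J. I. Coons, A. Grosdos, F. Röttger, *Algebraic statistics of Hüsler–Reiss graphical models in multivariate extremes*, arXiv:2603.02191.
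2. C. Améndola, R. A. Dinu, M. Michałek, M. Vodička, *On the maximum likelihood degree for Gaussian graphical models*, preprint, 2024.
3. T. Boege, J. I. Coons, C. Eur, A. Maraj, F. Röttger, *Reciprocal maximum likelihood degrees of Brownian motion tree models*, Le Matematiche 76 (2021); arXiv:2009.11849.
4. S. Cox, P. Misra, P. Semnani, *Homaloidal polynomials and Gaussian models of maximum likelihood degree one*, arXiv:2402.06090.
5. G. Denham, M. Schulze, U. Walther, *Matroid connectivity and singularities of configuration hypersurfaces*, arXiv:1902.06507.
6. A. Dimca, S. Papadima, *Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements*, Ann. of Math. 158 (2003).
7. S. Di Rocco, L. Gustafsson, L. Schaffler, *Gaussian likelihood geometry of projective varieties*, arXiv:2208.12560.
8. R. M. Erdahl, S. S. Ryshkov, *On lattice dicing*, European J. Combin. 15 (1994).
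9. T. Fassarella, N. Medeiros, *On the polar degree of projective hypersurfaces*, arXiv:1108.2676.
10. H. A. Hamm, *Zum Homotopietyp Steinscher Räume*, J. Reine Angew. Math. 338 (1983).
11. L. Lovász, Y. Yemini, *On generic rigidity in the plane*, SIAM J. Algebraic Discrete Methods 3 (1982).
12. N. Metya, *Maximum likelihood degrees via one-edge chordal completion*, arXiv:2610.19669.
13. J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.
14. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
15. B. Sturmfels, S. Timme, P. Zwiernik, *Estimating linear covariance models with numerical nonlinear algebra*, arXiv:1909.00566.
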